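# Which scale-invariantly coarse grained memories can update themselves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory that stores windowed averages of the past is self-sufficient if the stored values and the incoming signal determine the values stored later. We ask which scale-invariant memories have this property for all bounded signals, without assuming that the update is linear, local or continuous. On a continuous axis of scales the property is weak, and even a rectangular window has it. On a discretized axis it is rigid. If all nodes share one window of unit area and the logarithms of the scales have finite Beurling–Malliavin density, the memory is self-sufficient exactly when it is an invertible convolution, across scales, of a bank of leaky integrators. Unless the window is a single exponential, the scales must then form finitely many geometric progressions. We also classify the self-sufficient memories with finitely many window shapes on a geometric grid. Finally, we allow arbitrary scales and a compact family of shapes. If every bounded activity pattern can occur, a self-sufficient memory again holds exactly the information in a bank of chains of leaky integrators, possibly with complex rates.

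## I. Introduction

A memory that covers many timescales with few nodes cannot keep the whole past. A common compromise is to let each node hold an average over a window whose width grows in proportion to its lag [1–3]. Such memories serve as models of neural time coding and as layers of recurrent networks [4,5]. Shankar and Howard [3] stressed that the memory must be *self-sufficient*: it has to compute its next state without consulting the past that it has discarded. They observed that a buffer of rectangular bins fails this test. They then built a memory that passes it, from leaky integrators that hold the Laplace transform of the past and a readout that approximately inverts the transform.

Shankar [1] argued that this construction is the only one. Working on a continuous axis of scales, he claimed that a space-time local mechanism can generate only windows of the form

$$G(t)=\sum_{r,k}a_{rk}\,t^k e^{-b_rt}. \tag{1}$$

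We read (1) as a finite sum, since limits of such sums include every integrable window. He then discretized the axis, choosing a geometric grid because it spreads the discretization error evenly over scales.

Here we ask what self-sufficiency alone implies after the axis has been discretized. The claim of [1] turns out to be false on the continuous axis, and it is the discretization that forces the Laplace transform. Our central result, Theorem 1, concerns one window of unit area on any sparse set of scales, for instance a set with boundedly many nodes per octave. Such a memory is self-sufficient exactly when it is an invertible convolution of leaky integrators. The geometric grid is also forced: unless the window is an exponential, the scales form finitely many geometric progressions.

We first express self-sufficiency as a translation invariance in the Mellin domain, and apply this to the continuous and the discretized axis. We then allow finitely many window shapes on a geometric grid (Theorem 2). This gives eq. (1), with complex rates allowed, a correct characterization: it lists the windows that can be realized on two incommensurable grids. Last, we replace exact scale invariance by compactness of the family of shapes, for memories in which every bounded activity pattern can occur (Theorem 3). Throughout, self-sufficiency is exact and is required for all bounded measurable inputs.

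## II. Self-Sufficient Coarse Graining

A *memory* is a nonempty family of real windows $W_\alpha\in L^1=L^1(0,\infty)$. A bounded measurable input $f$ produces the activities

$$T_\alpha(\tau)=\int_0^\infty W_\alpha(t)\,f(\tau-t)\,dt .$$

Scale-invariant windows are dilates $D_sG(t)=sG(st)$ of a fixed shape $G$. We call the memory *self-sufficient* if any two inputs that produce the same activities at a moment $\tau$, and agree after $\tau$, produce the same activities at all later moments.

Let $V$ be the closed complex span of the windows in $L^1$. Write $\langle v,\phi\rangle=\int_0^\infty v\phi$, and let $V^\perp\subset L^\infty$ be the annihilator of $V$. It consists of the histories to which the memory is blind. We call two memories *equivalent* if they have the same $V$, so that they distinguish the same pairs of histories.

Put $U_uv(t)=v(t+u)$. The difference of the two inputs in the definition, read backwards from $\tau$, is an arbitrary real $\phi\in V^\perp$. It changes $T_\alpha(\tau+u)$ by $\langle U_uW_\alpha,\phi\rangle$. By the Hahn–Banach theorem, self-sufficiency therefore means

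$$U_uV\subset V\qquad\text{for all }u\ge0. \tag{2}$$

When (2) holds, $V^\perp$ is closed under convolution with any $\chi\in L^1$, because $\langle v,\chi*\phi\rangle=\int\chi(u)\langle U_uv,\phi\rangle\,du$.

The basic examples come from the gamma windows

$$w_{k,b}(t)=\frac{b^{k+1}t^k}{k!}e^{-bt},\qquad \operatorname{Re}b>0.$$

Their activities form a chain of leaky integrators, $\partial_\tau F_k=b(F_{k-1}-F_k)$ with $F_{-1}=f$. A *Laplace bank* is a collection of finite chains $\{w_{k,b_r}:0\le k<n_r\}$. Conjugate complex rates are implemented through real and imaginary parts. Every Laplace bank satisfies (2).

To analyze (2), define for real $\omega$ the normalized Mellin transform

$$m_v(\omega)=\frac1{\Gamma(1-i\omega)}\int_0^\infty v(t)\,t^{-i\omega}\,dt .$$

The integral is the Fourier transform of $e^xv(e^x)$. Hence $v\mapsto m_v$ is injective, and it is continuous from $L^1$ to $C(\mathbb R)$, which carries the topology of uniform convergence on compact sets. We have $m_v(0)=\int v$ and

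$$m_{D_sv}=s^{i\omega}m_v,\qquad m_{w_{k,b}}=b^{i\omega}\prod_{l=1}^k\Big(1-\frac{i\omega}{l}\Big),\qquad m_v(\omega)=o\big(e^{\pi|\omega|/2}\big). \tag{3}$$

The last estimate holds as $|\omega|\to\infty$ and follows from $|\Gamma(1-i\omega)|^2=\pi\omega/\sinh\pi\omega$.

Let $\mathcal W$ be the class of functions that agree on each compact interval with the Fourier transform of an integrable function. It is a translation-invariant algebra containing the smooth functions and every $m_v$. A periodic member of $\mathcal W$ has an absolutely convergent Fourier series. By Wiener's lemma, so does its reciprocal if it has no zeros [9].

We denote the Laplace transform by a hat, and use the following standard estimate.

**Lemma 1.** *If $\Phi$ is holomorphic for $\operatorname{Re}p>0$ and $|\Phi(p)|+|\Phi'(p)|\le M/(1+|p|)$ there, then $\Phi=\hat\chi$ with $\|\chi\|_1\le CM$, where $C$ is an absolute constant.*

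Indeed, $\Phi$ and $\Phi'$ lie in the Hardy space $H^2$. The Paley–Wiener theorem gives $\|(1+t)\chi\|_2\le CM$, and Cauchy–Schwarz gives the bound.

Now assume (2), and let $\mathcal M$ be the closure of $\{m_v:v\in V\}$ in $C(\mathbb R)$. Take any compactly supported measure $\nu$ that annihilates $\mathcal M$. For real $\beta$ set

$$\phi_\beta(t)=\int\frac{t^{-i(\omega+\beta)}}{\Gamma(1-i(\omega+\beta))}\,d\nu(\omega).$$

This function is bounded and continuous on $(0,\infty)$, and

$$\langle v,\phi_\beta\rangle=\int m_v(\omega+\beta)\,d\nu(\omega),\qquad \hat\phi_\beta(p)=p^{i\beta}\hat\phi_0(p).$$

In particular $\phi_0\in V^\perp$. Let $e_n(t)=ne^{-nt}-n^{-1}e^{-t/n}$. The function

$$p^{i\beta}\hat e_n(p)=\frac{(n^2-1)\,p^{1+i\beta}}{(n+p)(1+np)}$$

satisfies the hypothesis of Lemma 1, so it equals $\hat\chi_n$ for some $\chi_n\in L^1$. Thus $e_n*\phi_\beta=\chi_n*\phi_0\in V^\perp$. As $n\to\infty$, the functions $e_n*\phi_\beta$ converge boundedly and pointwise to $\phi_\beta$, so $\phi_\beta\in V^\perp$. Hence $\nu$ annihilates every translate of every $m_v$ with $v\in V$. The Hahn–Banach theorem now gives the following.

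**Lemma 2.** *For a self-sufficient memory, $\mathcal M$ is invariant under all real translations.*

## III. Continuous spatial axis

Suppose all windows are dilates of one shape $G$ of unit area. If $m_G(\omega_0)=0$, then every member of $\mathcal M$ vanishes at $\omega_0$. Since $m_G(0)=1$, Lemma 2 rules this out for a self-sufficient memory. So, on any set of scales,

$$\text{self-sufficiency implies that } m_G \text{ has no real zero.} \tag{4}$$

If every scale $s>0$ is present and $m_G$ has no real zero, Wiener's Tauberian theorem [9] gives $V=L^1$, and (2) holds trivially. Thus *on the continuous axis, a window of unit area is self-sufficient exactly when $m_G$ has no real zero, and the memory then loses no information.*

Adding locality does not lead to eq. (1). The rectangular window $G=\mathbf 1_{[0,1]}$ gives $T(\tau,s)=s\int_0^{1/s}f(\tau-t)\,dt$, which obeys the transport equation

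$$\partial_\tau T-s^2\partial_sT+sT=sf .$$

For a smooth example take $G(t)=(4\pi)^{-1/2}t^{-3/2}e^{-1/(4t)}$, which is positive and unimodal and has unit area. In the coordinate $x=s^{-1/2}$, its memory solves the heat equation $\partial_\tau T=\partial_x^2T$ with boundary value $f$ at $x=0$.

Neither window has the form (1). The derivation in [1] reaches a linear differential equation for $G$ with polynomial coefficients, but such equations have solutions other than exponential polynomials. The smooth window above solves $4t^2G'+(6t-1)G=0$.

## IV. Discretized spatial axis

Keep one real shape $G$ of unit area, and place nodes only at a nonempty set of scales $S$. Let $\Lambda=\log S$, and let $E$ be the closed span in $C(\mathbb R)$ of the functions $e^{i\lambda\omega}$, $\lambda\in\Lambda$. We call $S$ *sparse* if $E\neq C(\mathbb R)$. By the Beurling–Malliavin theorem [11], this says that $\Lambda$ has finite Beurling–Malliavin density. It holds whenever the number of nodes per octave is bounded. Assume that $S$ is sparse, and put

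$$\Sigma=\{\rho>0:\ \rho S\subset S\}.$$

This is a multiplicative semigroup containing $1$.

*The geometry of $S$.* Choose a nonzero compactly supported measure $\nu$ that annihilates $E$. Then $N(\zeta)=\int e^{i\zeta\omega}d\nu(\omega)$ is a nonzero entire function of exponential type that vanishes on $\Lambda$. By Jensen's formula, $\Lambda$ has at most $CR$ points in $[-R,R]$ for $R\ge1$.

Suppose $e^\sigma\in\Sigma$ with $\sigma\ne0$. A residue class modulo $\sigma$ that meets $\Lambda$ meets it in an infinite progression, one-sided or two-sided. The counting bound allows only finitely many such classes, so $S$ is a finite union of infinite geometric progressions of ratio $e^\sigma$. Also $\log\Sigma\subset\Lambda-\lambda_0$ for any $\lambda_0\in\Lambda$. The image of $\log\Sigma$ in $\mathbb R/\sigma\mathbb Z$ is therefore a finite semigroup, and hence a finite cyclic group. It follows that

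$$\log\Sigma\subset h\mathbb Z\quad\text{for some }h>0 .$$

This inclusion is trivial if $\Sigma=\{1\}$. In either case put $\Omega=2\pi/h$.

*The multipliers of $E$.* We use Schwartz's theorem [10]: every closed translation-invariant subspace of $C(\mathbb R)$ is the closed span of the exponential monomials $\omega^ke^{i\zeta\omega}$, $\zeta\in\mathbb C$, that it contains.

The only monomials in $E$ are the $e^{i\lambda\omega}$ with $\lambda\in\Lambda$. To see this, fix $\zeta_0\in\mathbb C$. If $N(\zeta_0)=0$, then $N(\zeta)/(\zeta-\zeta_0)$ is again the transform of a compactly supported measure, by the Paley–Wiener theorem. Repeated division gives a measure annihilating $E$ whose transform is nonzero at $\zeta_0$ if $\zeta_0\notin\Lambda$, and has a simple zero there if $\zeta_0\in\Lambda$. This excludes $e^{i\zeta_0\omega}$ in the first case and $\omega e^{i\zeta_0\omega}$ in the second. Higher powers are excluded as well, since the translates of a monomial span the lower ones.

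Consider $\mathcal A=\{\mu\in C(\mathbb R):\mu E\subset E\}$. It is a closed translation-invariant algebra with unit. By the preceding paragraph, its monomials are exactly the $\rho^{i\omega}$ with $\rho\in\Sigma$. By the theorems of Schwartz and Fejér, $\mathcal A$ consists of the continuous $\Omega$-periodic functions whose Fourier frequencies lie in $\log\Sigma$.

*The window.* Suppose the memory is self-sufficient. By (4), $m=m_G$ has no zeros, so $\mathcal M=mE$. Both $\mathcal M$ and $E$ are translation invariant, and therefore

$$\mu_\beta=\frac{m(\cdot+\beta)}{m}\in\mathcal A\qquad\text{for every real }\beta .$$

Write $m=e^L$ with $L$ continuous and $L(0)=0$. Since $\mu_\beta$ is $\Omega$-periodic, $\|\mu_\beta-1\|_\infty<1$ for small $\beta$. The logarithmic series then shows that $L(\cdot+\beta)-L\in\mathcal A$.

In particular, $L(\omega+\Omega)-L(\omega)$ is unchanged by small translations, so it is constant. Because $G$ is real, $L(-\omega)=\overline{L(\omega)}$, and evaluation at $\omega=-\Omega/2$ shows that the constant is imaginary. Write it as $i\Omega\log b$ with $b>0$.

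The function $L_0=L-i\omega\log b$ is now $\Omega$-periodic, and $L_0(\cdot+\beta)-L_0\in\mathcal A$ for all small $\beta$. Taking this difference multiplies the Fourier coefficient at frequency $jh$ by $e^{ijh\beta}-1$. The coefficients of $L_0$ outside $\log\Sigma$ must therefore vanish. Thus $L_0\in\mathcal A$, and $e^{\pm L_0}\in\mathcal A$.

Finally, $e^{L_0}=b^{-i\omega}m$ lies in $\mathcal W$. Both it and its reciprocal therefore have absolutely convergent expansions,

$$e^{L_0}=\sum_{\rho\in\Sigma}a_\rho\rho^{i\omega},\qquad e^{-L_0}=\sum_{\rho\in\Sigma}a'_\rho\rho^{i\omega}.$$

The sequences $a$ and $a'$ are inverse to each other in the convolution algebra $\ell^1(\Sigma)$. By (3) and injectivity,

$$G(t)=\sum_{\rho\in\Sigma}a_\rho\,b\rho\,e^{-b\rho t}. \tag{5}$$

Conversely, suppose (5) holds and $a$ has an inverse $a'$ in $\ell^1(\Sigma)$. Then for $s\in S$,

$$D_sG=\sum_{\rho\in\Sigma} a_\rho\,w_{0,b\rho s},\qquad w_{0,bs}=\sum_{\rho\in\Sigma} a'_\rho\,D_{\rho s}G. \tag{6}$$

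So $V$ is the closed span of the $e^{-bst}$, $s\in S$, and (2) holds. We have proved the following.

**Theorem 1.** *Let $S$ be sparse and let $G\in L^1$ be real with unit area. The memory $\{D_sG:s\in S\}$ is self-sufficient if and only if $G$ has the form (5), with $b>0$ and $a$ invertible in $\ell^1(\Sigma)$. It is then equivalent to the leaky integrators with rates $bs$, $s\in S$. In that case either $G(t)=be^{-bt}$, or $S$ is a finite union of infinite geometric progressions with a common ratio.*

Equation (6) is the two step process of [1] together with its inverse. It also supplies an update rule: apply $a'$, advance the integrators, and apply $a$. This rule is linear, and it never amplifies a bounded error in the state by more than $\|a\|_1\|a'\|_1$. Neither property was assumed.

As an illustration, take the window $w_{k,b}$ of [1] with $k\ge1$. Its transform (3) is unbounded, whereas that of (5) is bounded. So this window by itself is not self-sufficient on any sparse axis.

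Its discretized version behaves differently. On the grid $q^{\mathbb Z}$, the three-point derivative of [3] multiplies a pattern satisfying $F(qs)=zF(s)$ by $(z-1)(z+q^2)/\big((q^2-1)zs\big)$. The readout divides the unit-area integrators by $s$, applies this derivative $k$ times, and multiplies by $s^{k+1}$. Hence

$$\sum_j a_{q^j}z^j\ \propto\ z^{-k}\prod_{l=1}^k(z-q^l)(z+q^{l+2}).$$

This has no zero on $|z|=1$, so $a$ is invertible by Wiener's lemma. The discretized output layer can therefore run without the Laplace layer, while the gamma windows that it approximates cannot.

Sparseness is the exact threshold for Theorem 1. Bruna, Olevskii and Ulanovskii [12, Theorem 1] proved that a discrete set admits a function whose translates along it span $L^1(\mathbb R)$ exactly when its exponentials are complete on every interval. Their function is real and has positive integral. Convolving it with a Gaussian preserves completeness. So whenever $\log S$ is discrete and $S$ is not sparse, there is a window of unit area with $V=L^1$ and $m_G\to0$ at infinity. This window is self-sufficient. It is not of the form (5), whose transform is a nonzero almost periodic function.

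## V. Several windows per scale

A window that is not self-sufficient might become so with the help of hidden nodes. Fix $q>1$ and real shapes $G_1,\dots,G_d\in L^1$, not all zero, and consider the memory

$$\{D_{q^j}G_l:\ j\in\mathbb Z,\ 1\le l\le d\}. \tag{7}$$

Assume that it is self-sufficient, and put $\Omega=2\pi/\log q$. For real $\omega$, let $J_\omega$ be the span of the $d$ sequences $\big(m_{G_l}(\omega+\kappa\Omega)\big)_{\kappa\in\mathbb Z}$. The factors $q^{ij\omega}$ are $\Omega$-periodic, and a finite-dimensional space of sequences is closed under pointwise limits. Hence $J_\omega$ is the set of restrictions of members of $\mathcal M$ to $\omega+\Omega\mathbb Z$.

By Lemma 2, $J_\omega$ is one space $J$ for all $\omega$, and the shift in $\kappa$ maps $J$ onto itself. Let $n=\dim J$, so that $1\le n\le d$. Let $\Pi$ be the characteristic polynomial of the shift on $J$. Then $\Pi(0)\ne0$, and the solution space of the recurrence defined by $\Pi$ has dimension $n$. It contains $J$, so it equals $J$.

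Write the distinct roots of $\Pi$ as $z_r=e^{i\gamma_r\Omega}$, with multiplicities $n_r$. The sequence $(z_r^\kappa)$ belongs to $J$, so the growth bound in (3) gives $|\operatorname{Im}\gamma_r|<\pi/2$. Thus $b_r=e^{\gamma_r}$ has positive real part. By (3), $m_{w_{k,b_r}}(\omega+\kappa\Omega)$ is $z_r^\kappa$ times a polynomial in $\kappa$ of degree exactly $k$. For each $\omega$, these sequences with $k<n_r$ form a basis of $J$. There is therefore a unique $d\times n$ matrix $\mathbf a(\omega)$ such that

$$m_{G_l}(\omega+\kappa\Omega)=\sum_r\sum_{k<n_r}\mathbf a_{l,rk}(\omega)\,m_{w_{k,b_r}}(\omega+\kappa\Omega)\qquad(\kappa\in\mathbb Z).$$

It has rank $n$, and uniqueness makes it $\Omega$-periodic. The equations with $0\le\kappa<n$ determine it through a smooth invertible matrix, so its entries lie in $\mathcal W$. They therefore have expansions $\mathbf a_{l,rk}(\omega)=\sum_ja_{l,rk,j}\,q^{ij\omega}$ with summable coefficients. By injectivity,

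$$G_l=\sum_r\sum_{k<n_r}\sum_{j\in\mathbb Z}a_{l,rk,j}\;w_{k,\,b_rq^j}. \tag{8}$$

Conversely, suppose (8) holds with summable coefficients and $\mathbf a(\omega)$ has rank $n$ everywhere. By Wiener's lemma, the left inverse $(\mathbf a^*\mathbf a)^{-1}\mathbf a^*$ has summable Fourier coefficients. It expresses each $w_{k,b_rq^j}$ through the windows (7). Hence $V$ is the span of a Laplace bank, and (2) holds.

**Theorem 2.** *The memory (7) is self-sufficient if and only if there are rates $b_r$ with $\operatorname{Re}b_r>0$ and chain lengths $n_r$, with $n=\sum n_r\le d$, such that (8) holds with summable coefficients and $\mathbf a(\omega)$ has rank $n$ for every real $\omega$. It is then equivalent to the Laplace bank with rates $b_rq^j$ and lengths $n_r$.*

Call $G$ *realizable on the grid $q^{\mathbb Z}$* if it is one of the shapes of a self-sufficient memory (7), for some finite $d$. The series (8) converges locally uniformly in a sector around the positive axis, so a realizable window is real analytic there. In particular, no finite number of hidden shapes makes a rectangular window realizable.

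Suppose now that $G$ is realizable on two grids with $\log q_1/\log q_2$ irrational. Then $m_G$ satisfies two recurrences with nonzero first and last coefficients, with steps $\Omega_1$ and $\Omega_2$. Its translates by the dense group $\Omega_1\mathbb Z+\Omega_2\mathbb Z$ therefore span a finite-dimensional space. This space is closed, so it is invariant under all translations and is spanned by exponential monomials. Its members obey the growth bound in (3), so each monomial $\omega^ke^{i\gamma\omega}$ has $|\operatorname{Im}\gamma|<\pi/2$. By (3), $G$ is a finite combination of gamma windows.

Conversely, a real finite combination of gamma windows is realizable on every grid. One simply adjoins the real and imaginary parts of the chains involved.

**Corollary.** *For a nonzero real $G\in L^1$, the following are equivalent:*

1. *$G$ is realizable on two geometric grids with $\log q_1/\log q_2$ irrational.*
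2. *$G$ is realizable on every geometric grid.*
3. *$G$ is a finite sum (1), with complex rates satisfying $\operatorname{Re}b_r>0$.*

## VI. Approximate scale invariance

The windows of a real population need not be exact copies of one another. Let $W_\alpha=D_{s_\alpha}G_\alpha$, where the scales are arbitrary and the real shapes $G_\alpha$ lie in a compact subset of $L^1$. Assume that the memory is *nonredundant*, meaning that every bounded pattern $(T_\alpha)$ is produced by some bounded input. By the open mapping theorem there is then $c>0$ such that

$$\Big\|\sum_\alpha c_\alpha W_\alpha\Big\|_1\ge c\sum_\alpha|c_\alpha| \tag{9}$$

for all finite complex combinations. Assume also that the memory is self-sufficient. We shall construct one history to which it is blind, and locate the rates among the zeros of the Laplace transform of that history.

*A history that leaves no trace.* The functions $g_\alpha(x)=e^xW_\alpha(e^x)$ are translates of a compact family in $L^1(\mathbb R)$. Let $K_B$ be the Fejér kernel with spectrum $[-B,B]$. By compactness, we can choose $B$ with $\|K_B*g_\alpha-g_\alpha\|_1\le c/2$ for all $\alpha$. The smoothed functions then satisfy (9) with constant $c/2$. By Hahn–Banach there is $y\in L^\infty(\mathbb R)$ with

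$$\int(K_B*g_\alpha)\,y\,dx=\int g_\alpha(x)\,e^{-i(B+1)x}dx\qquad\text{for all }\alpha .$$

Set $\eta(x)=e^{-i(B+1)x}-(K_B*y)(x)$. Then $\phi(t)=\eta(\log t)$ belongs to $V^\perp$.

The bounded band-limited function $K_B*y$ extends to an entire function of modulus at most $\|y\|_\infty e^{B|\operatorname{Im}z|}$. Hence

$$\psi(z)=\int_0^\infty e^{-u}\eta(\log u-z)\,du=\Gamma\big(1-i(B+1)\big)\,e^{i(B+1)z}+O\big(e^{B|\operatorname{Im}z|}\big)$$

is entire and bounded on horizontal strips. Moreover $|\psi|\ge1$ on the line $\operatorname{Im}z=-Y$ when $Y$ is large. The real translates of $\psi$ therefore form a normal family, and none of its limits vanishes identically.

It follows that there are $n_0$ and $\delta>0$ such that every rectangle $[j\log2,(j+1)\log2]\times[-\pi,\pi]$, $j\in\mathbb Z$, has two properties:

- It contains at most $n_0$ zeros of $\psi$, counted with multiplicity.
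- It contains a full vertical segment, $\operatorname{Re}z=\log R_j$, on which $|\psi|\ge\delta$.

To see this, suppose one property fails along a sequence of rectangles, and pass to a limit of the corresponding translates. The limit has finitely many zeros near the rectangle and has a zero-free vertical segment. Hurwitz's theorem and uniform convergence then give a contradiction.

Put $\Psi(p)=\psi(\log p)$ on the plane slit along $(-\infty,0]$. Both $\Psi$ and $p\Psi'$ are bounded. A change of variable gives $\Psi(p)=p\hat\phi(p)$ for $p>0$, and hence for $\operatorname{Re}p>0$.

*The rates.* Let $-A$ be the generator of the contraction semigroup $U_u$ on $V$, so that $Av=-v'$. For $\chi\in L^1$ write $\hat\chi(A)=\int\chi(u)U_u\,du$. This operator commutes with $A$ and has norm at most $\|\chi\|_1$. If $\chi,\chi_1\in L^1$ and $(p-\lambda)\hat\chi=\hat\chi_1+c_0$, then $\chi(0)=c_0$ and $\chi'=\lambda\chi+\chi_1$. Integration by parts then gives

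$$(A-\lambda)\hat\chi(A)=\hat\chi_1(A)+c_0. \tag{10}$$

For $R>0$ define

$$\Phi_R(p)=\Psi(p)\frac{Rp}{(R+p)^2}.$$

On the right half-plane, $\Phi_R$ is $\hat\phi$ times $Rp^2/(R+p)^2$. The latter factor is a constant plus the transform of an integrable function. So $\Phi_R=\hat\chi_R$ with $\chi_R\in V^\perp$.

The rescaled function $\Phi(p)=\Phi_R(Rp)$ satisfies $|\Phi|+|\Phi'|\le C/(1+|p|)$ on the sector $|\arg p|\le7\pi/8$, with $C$ independent of $R$. By Lemma 1, $\chi_R$ is also integrable. For $v\in V$ we obtain $(\Phi_R(A)v)(t)=\langle U_tv,\chi_R\rangle=0$. Thus $\Phi_R(A)=0$.

Now let $|\lambda|=R$ and $|\arg\lambda|\le3\pi/4$, and put

$$\Delta(p)=\frac{\Phi_R(p)-\Phi_R(\lambda)}{p-\lambda}.$$

The function $R\Delta(Rp)$ satisfies the hypothesis of Lemma 1 uniformly in $\lambda$. Outside the disc $|p-\lambda/R|<1/4$ this follows from the bounds on $\Phi$, and inside the disc it follows from the maximum principle. Hence $\|\Delta(A)\|\le C/R$. Equation (10) gives $(\lambda-A)\Delta(A)=\Phi_R(\lambda)$, and $|\Phi_R(\lambda)|\ge|\Psi(\lambda)|/4$. Therefore

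$$\|(\lambda-A)^{-1}\|\le\frac{C}{|\lambda|\,|\Psi(\lambda)|}\qquad\text{if }|\arg\lambda|\le\tfrac{3\pi}4\text{ and }\Psi(\lambda)\ne0 .$$

For $\operatorname{Re}\lambda<0$, contractivity gives the bound $1/|\operatorname{Re}\lambda|$. So the resolvent is meromorphic on $\mathbb C\setminus\{0\}$. Each pole $b_r$ is a zero of $\Psi$, and its order $n_r$ is at most the multiplicity of that zero. On each circle $|\lambda|=R_j$, the resolvent has norm at most $C/R_j$.

The residue at $b_r$ is the Riesz projection onto $\ker(A-b_r)^{n_r}$. Since $A=-d/dt$ and the pole has order $n_r$, this kernel is spanned by the $t^ke^{-b_rt}$ with $k<n_r$. Integrability forces $\operatorname{Re}b_r>0$.

*Completeness.* The operators

$$Q_j=\frac1{2\pi i}\oint_{|\lambda|=R_j}(\lambda-A)^{-1}d\lambda$$

are uniformly bounded. For $v$ in the domain of $A$, the identity $\lambda(\lambda-A)^{-1}v=v+(\lambda-A)^{-1}Av$ gives

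$$Q_jv=v+O(1/R_j),\qquad Q_jAv=O(R_j).$$

The domain of $A$ is dense in $V$. So is its range, which contains $v-U_uv$ for every $v\in V$, while $U_uv\to0$ as $u\to\infty$. Thus $Q_j$ converges strongly to the identity as $j\to\infty$, and to zero as $j\to-\infty$. Since $Q_{j+1}-Q_j$ is the sum of the Riesz projections between the two circles, every $v\in V$ has an expansion

$$v(t)=\sum_{j\in\mathbb Z}\Big(\sum_{R_j<|b_r|<R_{j+1}}\ \sum_{k<n_r}a_{rk}\,t^ke^{-b_rt}\Big). \tag{11}$$

It converges in $L^1$, and each term belongs to $V$. Since every Laplace bank satisfies (2), we obtain the following.

**Theorem 3.** *Let a nonredundant memory have windows $D_{s_\alpha}G_\alpha$, with arbitrary scales and with shapes in a compact subset of $L^1$. It is self-sufficient if and only if it is equivalent to a Laplace bank with boundedly many integrators per octave of $|b_r|$. Every window then has an $L^1$-convergent expansion (11), with $2^j\le R_j\le2^{j+1}$.*

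Nonredundancy cannot be dropped, even with finitely many shapes and boundedly many nodes per octave. By [12, Theorem 4.1], the translates of two suitable functions along $\{n+\epsilon_n\}_{n\in\mathbb Z}$ span $L^1(\mathbb R)$ whenever $0<|\epsilon_n|\le C\theta^{|n|}$ with $\theta<1$. Their real and imaginary parts give a self-sufficient memory with $V=L^1$.

A bank as in Theorem 3 never spans $L^1$. Its rates are the zeros of a Blaschke product $\mathcal B$ in the right half-plane, and $\mathcal B(p)/(1+p)^2$ is the Laplace transform of a nonzero bounded history to which the bank is blind.

## VII. Discussion and Conclusion

The closest earlier result is that of Liu and Howard [4], which underlies the networks of Sarkar and Howard [5]. From the eigendecomposition of a linear recurrent network, they found that scale-invariant sequential activity requires geometrically spaced eigenvalues and translated eigenvectors. Theorem 1 assumes no network, no discrete spectrum and no expansion in modes. For one window on a sparse axis, it derives all three from a condition on the information stored. It also gives a necessary and sufficient condition, and identifies the density of scales at which the conclusion fails.

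The gamma memory of de Vries and Principe [6] and the geometric cascades of Lindeberg [7] are constructions of self-sufficient memories from leaky integrators. Our results go in the converse direction. Wu and Sepulchre [8] also arrive at leaky integrators from axioms, namely scale covariance and a variation-diminishing property. Their linear windows are positive mixtures of exponentials and hence decrease, whereas the windows classified here may peak at a delay.

The analytic tools are classical. Translation-invariant subspaces on the half-line were described in $L^2$ by Lax [15]. Subspaces of $L^2$ invariant under both translations and a continuum of dilations were studied by Katavolos and Power [16]. Section V uses the fibre method for shift-invariant spaces [13], and Section VI uses the Hille–Phillips calculus [14]. The Corollary is analogous to the rationality theorem of Bézivin and Boutabaa for power series satisfying two independent $q$-difference equations [17].

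Our theorems concern exact self-sufficiency. They give no lower bound on the error of an approximate update, and for a finite set of scales Theorem 1 leaves only the exponential window. The class of inputs also matters. In $L^2$, which corresponds to inputs of finite energy, a single function can have complete translates along a perturbed lattice (see [12]).

Within these limits, the two step process of [1] is forced, and locality plays no part in the reason. A single window of unit area on a sparse axis can be updated from the stored values only if those values are an invertible recoding of samples of the Laplace transform of the past.

## References

[1] K. H. Shankar, Generic construction of scale-invariantly coarse grained memory, arXiv:1406.3185 (2014).

[2] K. H. Shankar and M. W. Howard, A scale-invariant internal representation of time, Neural Comput. 24, 134 (2012).

[3] K. H. Shankar and M. W. Howard, Optimally fuzzy temporal memory, J. Mach. Learn. Res. 14, 3785 (2013); arXiv:1211.5189.

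[4] Y. Liu and M. W. Howard, Generation of scale-invariant sequential activity in linear recurrent networks, Neural Comput. 32, 1379 (2020).

[5] A. Sarkar and M. W. Howard, Hierarchical temporal receptive windows and zero-shot timescale generalization in biologically constrained scale-invariant deep networks, arXiv:2601.02618 (2026).

[6] B. de Vries and J. C. Principe, The gamma model: a new neural model for temporal processing, Neural Networks 5, 565 (1992).

[7] T. Lindeberg, A time-causal and time-recursive scale-covariant scale-space representation of temporal signals and past time, arXiv:2202.09209 (2022).

[8] D. Wu and R. Sepulchre, A scale-space theory of memory, arXiv:2611.12316 (2026).

[9] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed. (Cambridge University Press, 2004).

[10] L. Schwartz, Théorie générale des fonctions moyenne-périodiques, Ann. of Math. 48, 857 (1947).

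[11] A. Beurling and P. Malliavin, On the closure of characters and the zeros of entire functions, Acta Math. 118, 79 (1967).

[12] J. Bruna, A. Olevskii and A. Ulanovskii, Completeness in $L^1(\mathbb R)$ of discrete translates, Rev. Mat. Iberoam. 22, 1 (2006); arXiv:math/0307323.

[13] C. de Boor, R. DeVore and A. Ron, The structure of finitely generated shift-invariant spaces in $L_2(\mathbb R^d)$, J. Funct. Anal. 119, 37 (1994).

[14] E. Hille and R. S. Phillips, *Functional Analysis and Semi-Groups* (American Mathematical Society, 1957).

[15] P. D. Lax, Translation invariant spaces, Acta Math. 101, 163 (1959).

[16] A. Katavolos and S. C. Power, Translation and dilation invariant subspaces of $L^2(\mathbb R)$, J. Reine Angew. Math. 552, 101 (2002).

[17] J.-P. Bézivin and A. Boutabaa, Sur les équations fonctionnelles $p$-adiques aux $q$-différences, Collect. Math. 43, 125 (1992).
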